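# Distribution-free minimax rates for random forests with constant leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests with constant leaves are known to converge faster than their trees when the regression function is smooth. The existing minimax results also require a smooth design density. We remove this requirement. For inputs in $[0,1]^d$, noise of bounded conditional variance and known Hölder smoothness $\beta\in(1,2]$, we construct a forest whose integrated quadratic risk is $O(n^{-2\beta/(2\beta+d)})$, uniformly over all input distributions. This is the minimax rate. The forest is an unweighted average of regressograms, whose splits are curved and depend on the inputs but not on the responses. We also show that dependence on the design is necessary. If the partitions are drawn independently of the data, from a law that does not depend on the design, then the worst-case risk is at least of order $n^{-2/(d+2)}$, the rate of a single tree. This holds even for affine regression functions and densities between $2/3$ and $3/2$.

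**Key-words:** Random forests, Non-parametric regression, Distribution-free rates, Optimal transport.

## 1 Introduction

A random forest [4] averages randomized trees, and a basic theoretical question is how much this averaging can gain. Genuer [11] studied it for purely uniformly random forests, in dimension one, with a Lipschitz regression function and a positive continuous design density. He proved that the forest has asymptotically at most three fourths of the variance of a tree, and that both converge at rate $n^{-2/3}$. He left open the treatment of more complex forests and of weaker hypotheses.

Later work obtained a gain in the rate, under stronger hypotheses. Arlot and Genuer [1] showed, for a uniform design, that averaging can cancel the leading term of the bias. Mourtada, Gaïffas and Scornet [15] proved that Mondrian forests reach the minimax rate for smoothness $\beta\le2$. For $\beta>1$ they need a positive Lipschitz density, and for $\beta>3/2$ they must exclude a neighbourhood of the boundary. O'Reilly and Tran [16] treat oblique tessellations, also with a positive Lipschitz density. Cattaneo, Klusowski and Underwood [7] work at interior points with a $(\beta-1)$-Hölder density.

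In all these results the cell of a point is geometrically centred on it, on average. This cancels the bias only if the design is locally almost uniform. For kernel smoothers the difficulty is classical, and the usual remedy is to fit polynomials [10]. This can be done inside the leaves of a forest [20], and piecewise polynomial least squares has distribution-free guarantees [12]. But the gain then comes from the polynomials and not from aggregation. A forest of constant leaves has much less freedom: its trees have equal weights, and each leaf must serve all its points at once.

This paper shows that aggregation alone is enough, for every design. For $1<\beta\le2$ and inputs in $[0,1]^d$, the results are the following.

- A forest with constant leaves and response-free curved splits, tuned with $\beta$, reaches the minimax rate $n^{-2\beta/(2\beta+d)}$ for every input distribution (Theorem 1). There is no boundary correction and no logarithmic loss. If the inputs lie on an unknown smooth surface of known dimension $p$, then $p$ replaces $d$.
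- For $d\ge2$, an elementary version that splits along spheres reaches $n^{-2\beta/(2\beta+d+1)}$ for every input distribution (Theorem 2).
- The worst-case risk is at least of order $n^{-2/(d+2)}$ for a single response-free tree (Proposition 3). The same holds for any purely random forest whose law ignores the design (Theorem 3).

To our knowledge, no forest with constant leaves was previously known to be minimax for some $\beta>1$ without regularity of the design.

The construction combines several older ideas. Leaves are removed one at a time, as in ball carving [5] and in Tukey's statistically equivalent blocks [19]. Our threshold equation also appears in quadratically regularized transport [13]. Its derivative is a centroid, which is a form of Dupin's theorem on floating bodies [8], and we integrate it by parts in the manner of Stein [17]. We count leaves with Minty's change of variables [14], which is used for regularized transport in [6, 9].

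Section 2 sets out the model. Section 3 deals with trees and Section 4 with forests. Section 5 concludes, and Section 6 contains the proofs.

## 2 Framework

We observe i.i.d. copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with
$$Y=s(X)+\varepsilon .$$
We assume that:

- $X\in[0,1]^d$ has an unknown law $\mu$;
- $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$;
- $s\in\mathcal H(\beta,L)$ with $1<\beta\le2$, meaning that $|s|\le L$, $|\nabla s|\le L$ and $|\nabla s(x)-\nabla s(x')|\le L|x-x'|^{\beta-1}$ on $[0,1]^d$.

We also use an independent *pilot sample* of $n$ inputs with law $\mu$. It can be obtained by setting aside half of the data, which only affects constants. The risk of an estimator $\hat s$ is $\mathbb E[(\hat s(X)-s(X))^2]$, where $X$ is a new input.

For $1\le p\le d$ and $\Lambda\ge1$, let $\mathcal M(p,\Lambda)$ be the set of laws carried by $F([0,1]^p)$ for some map $F:[0,1]^p\to[0,1]^d$ whose derivative is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Taking $F$ to be the identity shows that **$\mathcal M(d,1)$ contains every probability measure on $[0,1]^d$**.

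As in [11], a tree is identified with the regressogram on its partition. It predicts the mean response in the cell of $x$, or $0$ if that cell contains no observation.

In upper bounds, $c$, $C$ and $n_0$ are positive constants depending only on $d,\beta,\Lambda$, and we take $n\ge n_0$. In lower bounds, $\varepsilon$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $X$, and constants depend only on $d$ and $\sigma$.

## 3 Risk bounds for Peeling Trees

### 3.1 Tree definition

Put $z(x)=(x,|x|^2)\in\mathbb R^{d+1}$ and $Q=[-1,1]^{d+1}$. Let $\lambda$ be the uniform law on $Q$. Let $\rho$ be the probability density on $Q$ proportional to $\prod_j(1-u_j^2)^8$, and let $\zeta=\nabla\rho/\rho$. Then
$$\rho\,(1+|\zeta|^8)\le C. \tag{1}$$

A *peeling tree* starts from $A_1=[0,1]^d$ and uses i.i.d. vectors $U_1,U_2,\dots$ of density $\rho$. At step $t$ it has a current cell $A_t$, a function $\varphi_t$ called the potential, and a number $V_t>0$. For $u\in Q$, let $h_t(u)$ be the unique solution $h$ of
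$$\sum_{i:\,X_i\in A_t}\big(\langle u,z(X_i)\rangle-\varphi_t(X_i)-h\big)_+=V_t . \tag{2}$$
The *margin* of a point $x$ is
$$D_t(x,u)=\langle u,z(x)\rangle-\varphi_t(x)-h_t(u).$$
The cell $A_t$ is split in two. The set $\{x\in A_t:D_t(x,U_t)>0\}$ becomes leaf number $t$, and the rest is $A_{t+1}$. When the construction stops, the current cell becomes the *last leaf*.

Let $J_t$ be the number of learning inputs outside $A_t$. We impose the following rules.

- The choice of $\varphi_t$ and $V_t$, and the decision to stop, depend only on $n$, the pilot sample, $A_1,\dots,A_t$ and $J_1,\dots,J_t$.
- The potential $\varphi_t$ oscillates by at most $2d$, and $V_t>4d$.
- The construction stops at the latest when $J_t\ge n$ or when $A_t$ contains no input.

Since $\langle u,z(\cdot)\rangle$ oscillates by at most $2d$, two margins at the same step differ by at most $4d$. The rules can be applied, with the parameter $n$ unchanged, to a family of inputs of any size.

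The first lemma explains the choice of (2). Let $\bar z_t(u)$ be the mean of $z(X_i)$ over the inputs of $A_t$ with $D_t(X_i,u)>0$.

**Lemma 1.** *Fix the inputs and the steps before $t$. For every $x\in[0,1]^d$, with $U$ of density $\rho$,*
$$\mathbb E_U\big[\mathbf 1_{D_t(x,U)>0}\,(\bar z_t(U)-z(x))\big]=\mathbb E_U\big[D_t(x,U)_+\,\zeta(U)\big].$$
■

Thus, on average, the data in the leaf of $x$ are centred at $x$ up to an error of the order of the margin. This holds whatever the positions of the inputs. The last coordinate of $z$ gives the same control of their squared distance to $x$.

The second lemma says that a point has no influence until it is removed.

**Lemma 2.** *Run the construction twice with the same pilot sample and the same $U_t$, with and without some additional inputs. If these inputs all belong to $A_t$ in one of the two runs, then the runs coincide up to the formation of $A_t$.* ■

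### 3.2 Choice of the potentials

**Spherical trees.** Put $\delta=n^{-2/(2\beta+d+1)}$. Take $\varphi_t=0$ and $V_t=\delta^{1-\beta}$, and stop as soon as $n-J_t\le n\delta^\beta$. Almost surely every split is along a sphere, and computing it only requires sorting the inputs.

**Transport trees.** The potential is now chosen so that cuts can be made throughout the remaining data.

Let $x'_1,\dots,x'_m$ be points of $[0,1]^d$. By [2], there are weights $w_i$ with the following property. If
$$\psi(u)=\max_i\big(\langle u,z(x'_i)\rangle-w_i\big)$$
and $x'(u)$ is the maximizing point, then $u\mapsto x'(u)$ sends $\lambda$ to the empirical measure of the $x'_i$. The *transport potential* of these points is
$$\varphi(x)=\max_{u\in Q}\big(\langle u,z(x)\rangle-\psi(u)\big).$$
It oscillates by at most $2d$. If $m=0$ we take $\varphi=0$.

Put $\delta_0=n^{-2/(2\beta+p)}$ and $M_0=1$, and define recursively
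$$\delta_r=\delta_0M_r^{-4/(5\beta)},\qquad \eta_r=\delta_r^{\beta-1},\qquad M_{r+1}=(1-\eta_r)M_r .$$
Let $R$ be the first index with $M_R\le\delta_0^\beta$. Divide the pilot sample into disjoint batches of sizes $n_r=\lfloor n\eta_r/(2\log n)\rfloor$, for $r<R$.

Step $t$ belongs to *round* $r$ if $M_{r+1}<1-J_t/n\le M_r$. At the first step of round $r$, compute the transport potential of those points of batch $r$ that lie in the current cell. Keep this potential during the round, and take
$$V_t=V^{(r)}:=nM_r\,\delta_r^{1+p/2}.$$
Stop as soon as $1-J_t/n\le M_R$. The construction uses $\beta$ and $p$, but not $\mu$, $F$, $L$, $\sigma$ or the responses.

### 3.3 Cost of a tree

Run the construction on the $n+1$ inputs $X_1,\dots,X_n,X$. Let $T$ be the number of cuts and $N_*$ the number of inputs in the last leaf. Let $g_t$ be the largest margin of an input in leaf $t$. The *cost* of the tree is
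$$\Delta=\frac1n\,\mathbb E\Big[T+N_*+\sum_{t\le T}V_t\,g_t^{\beta-1}\,|\zeta(U_t)|^\beta\Big].$$
This quantity will control both the variance and the bias of the forest.

**Proposition 1.** *If $d\ge2$, then for every $\mu$ a spherical tree satisfies $\Delta\le Cn^{-2\beta/(2\beta+d+1)}$.* ■

**Proposition 2.** *For every $\mu\in\mathcal M(p,\Lambda)$, a transport tree satisfies $\Delta\le Cn^{-2\beta/(2\beta+p)}$.* ■

### 3.4 Risk bound for a tree

A single tree cannot take advantage of smoothness beyond the Lipschitz class. A result of this kind for Mondrian trees is in [15]. We need it for arbitrary cells.

**Proposition 3.** *Let $\mu$ be uniform on $[0,1]^d$. Consider a tree whose partition depends only on the inputs and on independent randomness. For at least one of the functions $s(x)=x_j$, its risk is at least $cn^{-2/(d+2)}$.* ■

## 4 Risk bounds for Peeling Forests

### 4.1 Forest definition

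Grow $q$ peeling trees on the same data, using independent sequences $(U_t)$. The forest $\hat s$ is their arithmetic mean. Let $\tilde s$ be the same forest with each $Y_i$ replaced by $s(X_i)$. The partitions do not use the responses, so
$$\mathbb E[(\hat s(X)-s(X))^2]=\mathbb E[(\hat s(X)-\tilde s(X))^2]+\mathbb E[(\tilde s(X)-s(X))^2]. \tag{3}$$
We call these the variance term and the bias term.

### 4.2 Variance and bias of a forest

**Proposition 4.** *For every $\mu$, every $s\in\mathcal H(\beta,L)$ and every peeling forest,*
$$\mathbb E[(\hat s(X)-\tilde s(X))^2]\le2\sigma^2\Delta,\qquad \mathbb E[(\tilde s(X)-s(X))^2]\le CL^2\Big(\Delta+\frac{\Delta^{1/\beta}}q\Big).$$
■

The term $\Delta^{1/\beta}$ bounds the squared bias of one tree. Aggregation raises this bound to the power $\beta$.

### 4.3 Risk bounds for a forest

Propositions 2 and 4, together with (3), give our main result.

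**Theorem 1.** *Let $1<\beta\le2$, $1\le p\le d$ and $n\ge n_0$. A forest of $q\ge n^{2(\beta-1)/(2\beta+p)}$ transport trees, tuned with $\beta$ and $p$, satisfies*
$$\sup_{\mu\in\mathcal M(p,\Lambda)}\ \sup_{s\in\mathcal H(\beta,L)}\mathbb E[(\hat s(X)-s(X))^2]\le C(L^2+\sigma^2)\,n^{-2\beta/(2\beta+p)} .$$
*For $p=d$, the first supremum is over all probability measures on $[0,1]^d$.* ■

This rate cannot be improved by any estimator. It is already the minimax rate for the uniform design on a $p$-dimensional face of the cube [18].

Propositions 1 and 4 show that omitting the transport step costs at most one dimension.

**Theorem 2.** *Let $1<\beta\le2$, $d\ge2$ and $n\ge n_0$. For every law $\mu$ on $[0,1]^d$ and every $s\in\mathcal H(\beta,L)$, a forest of $q\ge n^{2(\beta-1)/(2\beta+d+1)}$ spherical trees, tuned with $\beta$, satisfies*
$$\mathbb E[(\hat s(X)-s(X))^2]\le C(L^2+\sigma^2)\,n^{-2\beta/(2\beta+d+1)} .$$
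■

This is faster than the bound of Proposition 3 whenever $\beta>1+1/d$.

### 4.4 Comparison with purely random forests

Peeling trees look at the inputs. The next theorem shows that some use of the design cannot be avoided.

**Theorem 3.** *Let $\hat s$ average any number of i.i.d. trees, built on random finite Borel partitions of $[0,1]^d$ that are independent of the data. The law of these partitions may depend on $n$, but not on $\mu$ or $s$. Let $\mathcal R$ be the supremum of the risk over $s\in\{1,x_1,\dots,x_d\}$ and over the densities proportional to*
$$1+\tfrac15\cos(\langle\xi,x\rangle+\theta),\qquad \xi\in\mathbb R^d,\ \theta\in\mathbb R .$$
*Then $\mathcal R\ge c\,n^{-2/(d+2)}$.* ■

These densities take values in $[2/3,3/2]$, and the unfavourable one may depend on $n$. One regular histogram already attains the rate $n^{-2/(d+2)}$ [12, Chapter 4]. Hence, uniformly over the continuous densities allowed in [11], such forests gain at most a constant factor in worst-case risk, however smooth $s$ is. This covers purely uniformly random, Mondrian and stationary tessellation forests.

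## 5 Conclusion

For smoothness $\beta\in(1,2]$ and bounded inputs, averaging constant leaves is enough to reach the minimax rate under every design. Two ingredients are necessary: a single response-free tree fails, and so does a forest whose partitions ignore the design. In dimension one with $\beta=2$, the worst-case rate is $n^{-2/3}$ for the forest of [11] and $n^{-4/5}$ for the transport forest.

Our trees have curved splits, and we have not studied the cost of computing transport potentials. We do not know whether hyperplane splits can achieve Theorem 1. Our results say nothing about the response-dependent splits of Breiman's algorithm.

## 6 Proofs

### 6.1 Proofs of Lemmas 1 and 2

**Lemma 1.** We drop the index $t$. If all the terms $\langle u,z(X_i)\rangle$ move by at most $a$, then so does the solution of (2). Hence $h$ is Lipschitz. For a Lipschitz function $f$, we have $\nabla f_+=\mathbf 1_{f>0}\nabla f$ almost everywhere. Differentiating (2) in $u$ gives
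$$\sum_{i:\,X_i\in A}\mathbf 1_{D(X_i,u)>0}\,\big(z(X_i)-\nabla h(u)\big)=0,$$
that is, $\nabla h=\bar z$ almost everywhere. Therefore
$$\nabla_uD(x,u)_+=\mathbf 1_{D(x,u)>0}\,(z(x)-\bar z(u)).$$
Multiply by $\rho$ and integrate by parts. There is no boundary term, because $\rho$ vanishes on $\partial Q$.

**Lemma 2.** Suppose the runs coincide up to the formation of $A_{t'}$, for some $t'<t$. They then use the same $\varphi_{t'}$ and $V_{t'}$. In one run the additional inputs have nonpositive margins, so they contribute nothing to (2). The threshold of that run therefore solves the equation of the other run. By uniqueness, both make the same cut and remove the same inputs. The lemma follows by induction.

### 6.2 Proof of Proposition 1

Put $k=n\delta^\beta=\delta^{-(d+1)/2}$ and $V=\delta^{1-\beta}$. At each step $A_t$ contains at least $k\ge V$ inputs, so (2) gives $g_t\le1+4d$. We first prove the deterministic bound
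$$\#\{t:g_t\ge\tau\}\le C\tau^{-(d+1)/2},\qquad 0<\tau\le1. \tag{4}$$

List the steps with $g_t\ge\tau$ in order, and let $y_1,y_2,\dots$ be inputs of largest margin in the corresponding leaves. Fix $l$, and let $b$ be the gradient at $y_l$ of $x\mapsto\langle U,z(x)\rangle$, where $U$ is the vector used at that step. Any later point $y=y_l+v$ has nonpositive margin at that step. The coefficient of $|x|^2$ is at least $-1$, so
$$\langle b,v\rangle-|v|^2\le-\tau .$$
Consider the points $w=y_l+\theta b/2+e$ with $\theta\in[1/4,1/2]$ and $|e|\le\sqrt\tau/4$. They satisfy
$$|y-w|^2-|y_l-w|^2\ge\theta\tau+(1-\theta)|v|^2-2|e||v|\ge\theta\tau-\frac{|e|^2}{1-\theta}\ge\frac\tau8 .$$
They form a tube of volume at least $c\tau^{(d-1)/2}(|b|+\sqrt\tau)$. This tube lies in a fixed ball $B$, and on it $|y_l-w|\le|b|+\sqrt\tau$.

Let $f_l(w)$ be the distance from $w$ to $\{y_l,y_{l+1},\dots\}$. Then $f_{l+1}\ge f_l$ everywhere, and $f_{l+1}-f_l\ge c\tau/(|b|+\sqrt\tau)$ on the tube. So $\int_Bf_l$ increases by at least $c\tau^{(d+1)/2}$ with each $l$. This integral is bounded by $C$, which proves (4).

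A step with $g_t<\delta$ removes at least $V/\delta$ inputs, so there are at most $2k$ such steps. With (4), this gives $T\le Ck$. The event $\{T\ge t\}$ is independent of $U_t$, so (1) gives $\mathbb E\sum_{t\le T}|\zeta(U_t)|^8\le Ck$. By Hölder's inequality, for $\delta\le\tau\le1+4d$,
$$\mathbb E\sum_{t\le T}\mathbf 1_{g_t\ge\tau}|\zeta(U_t)|^\beta\le Ck\,(\delta/\tau)^{(1-\beta/8)(d+1)/2}\le Ck\,(\delta/\tau)^{9/8},$$
where we used $d\ge2$. For $\tau<\delta$ the left side is at most $Ck$. Integrating against $(\beta-1)\tau^{\beta-2}d\tau$ yields
$$\mathbb E\sum_{t\le T}g_t^{\beta-1}|\zeta(U_t)|^\beta\le Ck\delta^{\beta-1}=Ck/V .$$
Finally $N_*\le k+1$. Hence $\Delta\le Ck/n=C\delta^\beta$.

### 6.3 Proof of Proposition 2

**Step 1: the parameters.** Note that $n=\delta_0^{-\beta-p/2}$. For $r<R$ we have $\delta_0^\beta<M_r\le1$, so $\delta_0\le\delta_r\le\delta_0^{1/5}$ and $\eta_r\le1/2$. Also
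$$\sum_{r<R}\eta_r\le1+\log(1/M_{R-1})\le2\log n .$$
Thus the batches fit in the pilot sample, and $R\le n$. Moreover,
$$nM_r\ge\delta_0^{-p/2},\qquad nM_r\delta_r^{p/2}\eta_r^{3/2}\ge\delta_0^{-1/10},\qquad V^{(r)}\ge\delta_0^{-\min(\beta-1,\,1/5)} . \tag{5}$$
Indeed, each left side is a monomial in $M_r$, so it suffices to check the values $M_r=1$ and $M_r=\delta_0^\beta$.

In particular, $4d<V^{(r)}\le nM_r/2$. During round $r$ the current cell contains at least $nM_r/2$ inputs. By (2), all margins are then at most $1+4d$.

**Step 2: a good event for each round.** Suppose round $r$ takes place, and let $A$ be the current cell at its start. Let $N\ge nM_r/2$ be the number of inputs in $A$, and $m$ the number of points of batch $r$ in $A$. Let $\hat\nu$ and $\nu'$ be the respective empirical measures.

Condition on the vectors $U_t$, the earlier batches, the set $I$ of indices of the inputs in $A$, and the inputs with indices outside $I$. By Lemma 2, these determine $A$, and the only constraint on the inputs indexed by $I$ is that they lie in $A$. They are therefore i.i.d. with law $\nu=\mu(\cdot\mid A)$. Batch $r$ has not yet been used. So $m$ is binomial with parameters $n_r$ and $\mu(A)$, and given $m$, its points in $A$ are also i.i.d. with law $\nu$.

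We need a lower bound on $\mu(A)$. Fix $j=\lfloor nM_r/4\rfloor$ distinct indices. If the corresponding inputs all lie in $A$, then by Lemma 2, $A$ is also the cell obtained without them. Hence the probability that they all lie in $A$ and that $\mu(A)\le M_r/16$ is at most $(M_r/16)^j$. The set $I$ contains at least $(nM_r/4)^j$ ordered $j$-tuples. Markov's inequality gives
$$\mathbb P\big(\text{round $r$ takes place and }\mu(A)\le M_r/16\big)\le\Big(\frac{n+1}{4n}\Big)^j\le2^{-j}.$$
By (5) and Chernoff's bound, outside an event of probability $n^{-11}$,
$$\min(m,N)\ge c\,nM_r\eta_r/\log n .$$

Let $\mathcal E_K$ be the class of sets
$$\Big\{x:\max_{l\le K}f_l(z(x))\ge\max_{l\le K}f'_l(z(x))\Big\},$$
where the $f_l$ and $f'_l$ are affine. The trace of such a set on $a$ points is determined by the signs of $aK^2$ linear forms in $2K(d+2)$ parameters. There are thus at most $(CaK^2)^{2K(d+2)}$ traces.

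We use the Vapnik–Chervonenkis relative deviation inequalities [3, Theorem 5.1] in the following form. Consider an i.i.d. sample of size $a$ from $\nu$, with empirical measure $\nu_a$, and a class having at most $S$ traces on $2a$ points. With probability at least $1-\alpha$, every set $E$ of the class satisfies
$$\nu_a(E)\le2\nu(E)+\frac{C\log(8S/\alpha)}a,\qquad \nu(E)\le2\nu_a(E)+\frac{C\log(8S/\alpha)}a .$$
Apply this to both samples, with a union bound over $K\le n$. Outside an event of probability $n^{-10}$, we have $m\ge1$ and
$$\nu'(E)\le4\hat\nu(E)+\frac{CK\log^2n}{nM_r\eta_r}\qquad\text{for all $K$ and all }E\in\mathcal E_K. \tag{6}$$
For $K>n$ the inequality is trivial. We call the round *good* if $m\ge1$ and (6) holds. Given the learning inputs and the pilot sample, this is decided when the round starts.

**Step 3: geometry of the potential.** Let $\varphi$ and $\psi$ be the functions computed for a good round. Put
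$$G(x,u)=\varphi(x)+\psi(u)-\langle u,z(x)\rangle\ge0 .$$
Call $(x,u)$ a *contact pair* if $x\in F([0,1]^p)$ and $G(x,u)=0$. Every $x\in F([0,1]^p)$ belongs to a contact pair, by the definition of $\varphi$. Also $(x'(u),u)$ is a contact pair for every $u$, because $\varphi(x'_i)\le w_i$.

**Lemma 3.** *For $0<\tau\le1$, the contact pairs can be divided into $K\le C\tau^{-p/2}$ classes such that $G(x,\tilde u)\le\tau$ whenever $(x,u)$ and $(\tilde x,\tilde u)$ are in the same class.* ■

To prove this, write $x=F(y)$ and $\tilde x=F(\tilde y)$, and put $\gamma(y,u)=\langle u,z(F(y))\rangle$. The gradient $\nabla_y\gamma$ is bounded and is $C_0$-Lipschitz in $y$, uniformly in $u\in Q$. Let $v=y-\tilde y$ and $b=\nabla_y\gamma(y,u)-\nabla_y\gamma(\tilde y,\tilde u)$. Taylor's formula gives
$$\begin{aligned}G(x,\tilde u)+G(\tilde x,u)&=\gamma(y,u)-\gamma(\tilde y,u)+\gamma(\tilde y,\tilde u)-\gamma(y,\tilde u)\\&\le\langle b+C_0v,v\rangle\le\tfrac14\,|b+(C_0+1)v|^2 .\end{aligned}$$
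The vector $\nabla_y\gamma(y,u)+(C_0+1)y$ ranges over a bounded subset of $\mathbb R^p$. Classifying the pairs according to a grid with cells of diameter $2\sqrt\tau$ proves the lemma.

**Step 4: most cuts have small margins.** Fix a step $t$ of a good round $r$, and write $V=V^{(r)}$. Let $g(u)$ be the value that $g_t$ takes if $U_t=u$. Fix $\tau\in[\delta_r,1]$. Call $u$ *poor* if fewer than $V/\tau$ inputs of $A_t$ satisfy $G(X_i,u)\le2\tau$.

We have $D_t(x,u)=\kappa-G(x,u)$, where $\kappa=\psi(u)-h_t(u)$. If $u$ is not poor, then (2) gives $V\ge(V/\tau)(\kappa-2\tau)$. Hence $g(u)\le\kappa\le3\tau$. It remains to bound the measure of the poor vectors.

Choose a pair $(x_l,u_l)$ in each class of Lemma 3, with $u_l$ poor whenever this is possible. Let $P$ be the set of indices $l$ for which $u_l$ is poor. If $P$ is empty, there are no poor vectors. Otherwise put
$$\ell_l(x)=\langle u_l,z(x)\rangle-\psi(u_l)=\varphi(x)-G(x,u_l),$$
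$$E=\Big\{x:\max_{l\in P}\ell_l(x)+\tau\ge\max_{l\le K}\ell_l(x)\Big\}\in\mathcal E_K .$$

If $u$ is poor, then $(x'(u),u)$ lies in a class $l\in P$. So $\ell_l(x'(u))\ge\varphi(x'(u))-\tau$, which implies $x'(u)\in E$. By the transport property,
$$\lambda\{u\text{ poor}\}\le\nu'(E).$$

On the other hand, Lemma 3 gives $\max_l\ell_l\ge\varphi-\tau$ on $F([0,1]^p)$. Every input in $E$ therefore satisfies $G(X_i,u_l)\le2\tau$ for some $l\in P$. So $A_t\cap E$ contains at most $KV/\tau$ inputs. At most $nM_r\eta_r$ inputs have been removed since the start of the round. Hence
$$\hat\nu(E)\le\frac{KV/\tau+nM_r\eta_r}{nM_r/2}.$$
Combining these bounds with (6) and (5), we obtain
$$\lambda\{g>3\tau\}\le C\Big[(\delta_r/\tau)^{1+p/2}+\eta_r+(\delta_r/\tau)^{p/2}\eta_r^{1/2}\Big]. \tag{7}$$

Since $p\ge1\ge\beta-1$, the last term in the bracket is at most $\eta_r\tau^{-(\beta-1)/2}$. Integrate (7) against $\tau^{\beta-2}d\tau$ on $[\delta_r,1]$, and recall that $g\le1+4d$. This gives $\int g^{\beta-1}d\lambda\le C\delta_r^{\beta-1}$.

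Next take $\tau$ to be a large constant multiple of $\delta_r$ in (7). By (1), there is a constant $C_1$ such that, conditionally on the data and on the earlier steps,
$$\mathbb E\big[g_t^{\beta-1}|\zeta(U_t)|^\beta\big]\le C\delta_r^{\beta-1},\qquad \mathbb P(g_t\le C_1\delta_r)\ge\tfrac12 . \tag{8}$$

**Step 5: summation.** Let block $j$ consist of the good rounds with $2^{-j-1}<M_r\le2^{-j}$. In this block, $\delta_r$ is within a constant factor of $\bar\delta_j=\delta_02^{4j/(5\beta)}$, and $0<n-J_t\le n2^{-j}$.

A step with $g_t\le C_1\delta_r$ removes at least
$$V^{(r)}/(C_1\delta_r)\ge c\,n2^{-j}\bar\delta_j^{\,p/2}$$
inputs. The block thus contains at most $C\bar\delta_j^{-p/2}$ such steps. By the second part of (8), its expected total number of steps is also at most $C\bar\delta_j^{-p/2}$.

By the first part of (8), the contribution of all good rounds to $n\Delta$ is at most
$$C\sum_{j\ge0}\bar\delta_j^{-p/2}\Big(1+n2^{-j}\bar\delta_j^{\,\beta+p/2}\Big)\le C\delta_0^{-p/2}+Cn\delta_0^\beta\sum_{j\ge0}2^{-j/5}\le Cn\delta_0^\beta .$$

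Some round fails to be good with probability at most $n^{-9}$. There are at most $n+1$ steps, each with conditional expected contribution at most $Cn$, so these rounds contribute at most $C$. Finally $N_*\le1+n\delta_0^\beta$. Hence $\Delta\le C\delta_0^\beta$.

### 6.4 Proof of Proposition 3

Condition on the partition and the inputs. Let $N(A)$ be the number of inputs in a cell $A$, and $\bar x_A$ their mean, with $\bar x_A=0$ if $N(A)=0$. The sum of the $d$ risks is
$$\sum_A\Big(\int_A|x-\bar x_A|^2dx+d\sigma^2|A|\,\frac{\mathbf 1_{N(A)>0}}{N(A)}\Big).$$
For any set $A$ and any point $y$, comparison with a ball gives $\int_A|x-y|^2dx\ge c|A|^{1+2/d}$.

Put $a=n^{-1/(d+2)}$. The cells with $|A|<a^d$ and $N(A)>2na^d$ have total volume at most $1/2$. So one of the following three families has volume at least $1/6$:

- the cells with $|A|\ge a^d$, which contribute at least $ca^2$ per unit volume;
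- the cells with $1\le N(A)\le2na^d$, which contribute at least $\sigma^2a^2/2$ per unit volume;
- the empty cells, whose union then contributes at least $c$.

In each case the sum is at least $ca^2$.

### 6.5 Proof of Proposition 4

Consider one tree grown on $X_1,\dots,X_n$. Let $\omega$ be the indicator that $X$ falls in the last leaf. If $X$ falls in leaf $t$, let $N\ge1$ be the number of learning inputs in that leaf, and put
$$D=D_t(X,U_t),\qquad Z=D\,|\zeta(U_t)|.$$
If $\omega=1$, put $Z=0$.

**Comparison with the tree grown on $n+1$ inputs.** Use primes for the run that includes $X$ as an input. By Lemma 2, $X$ is removed at the same step in both runs, and $\omega'=\omega$.

At that step the thresholds satisfy $h'\ge h$, so $N\ge N'-1$. We also have $N'\ge2$. Otherwise $D'=V_t>4d$, and the other inputs of $A_t$ would have positive margins too. Comparing the two versions of (2) gives
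$$V_t\ge V_t-D'+(N'-1)(h'-h).$$
Thus $h'-h\le D'$, so that $Z\le2Z'$ and $N\ge N'/2$.

The primed run is symmetric in its $n+1$ inputs. The $\beta$-th powers of the margins in leaf $t$ sum to at most $V_tg_t^{\beta-1}$. Averaging over the $n+1$ inputs therefore gives
$$\mathbb E\Big[\frac{1-\omega}N+\omega\Big]\le2\Delta,\qquad \mathbb E[Z^\beta+\omega]\le4\Delta . \tag{9}$$

**Variance term.** By convexity, the variance term of the forest is at most that of one tree. The latter is at most $\sigma^2\,\mathbb E[(1-\omega)/N+\omega]$, and (9) gives the first claim.

**Bias term.** Fix the inputs, the pilot sample and $X$. Write $\mathbb E_U$ for expectation over the sequence $(U_t)$, and $\operatorname{av}$ for the average over the learning inputs in the leaf of $X$. Put $e=\mathbb E_UZ$.

Apply Lemma 1 at each step at which $X\in A_t$, and sum over $t$. We get
$$\big|\mathbb E_U[(1-\omega)\operatorname{av}(z(X_i)-z(X))]\big|\le e .$$
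Now $|X_i-X|^2=|X_i|^2-|X|^2-2\langle X,X_i-X\rangle$ is a linear function of $z(X_i)-z(X)$ with bounded coefficients. Therefore
$$\big|\mathbb E_U[(1-\omega)\operatorname{av}(X_i-X)]\big|\le\min(e,\sqrt d),\qquad \mathbb E_U[(1-\omega)\operatorname{av}|X_i-X|^2]\le Ce .$$

Let $\tilde s_1$ be one tree computed from the values $s(X_i)$. Taylor's formula at $X$ and Jensen's inequality give
$$|\mathbb E_U\tilde s_1(X)-s(X)|\le CLe^{\beta/2}+2L\,\mathbb E_U\omega .$$
Since $s$ is $L$-Lipschitz, we also have
$$\mathbb E_U[(\tilde s_1(X)-s(X))^2]\le CL^2(e+\mathbb E_U\omega).$$
The $q$ trees are conditionally independent. Hence
$$\mathbb E[(\tilde s(X)-s(X))^2]\le CL^2\Big(\mathbb E[e^\beta+\omega]+\frac{\mathbb Ee}q\Big).$$
By Jensen's inequality, $\mathbb Ee^\beta\le\mathbb EZ^\beta$ and $\mathbb Ee\le(\mathbb EZ^\beta)^{1/\beta}$. The second claim follows from (9).

### 6.6 Proof of Theorem 3

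By Jensen's inequality, we may replace the forest by its expectation over the partitions. We may also assume that $\mathcal R\le1/16$. Let $A(x)$ be the cell of $x$. Cells of zero volume play no role.

**Small risk forces centred cells.** Let $\pi(x)$ be the probability that $A(x)$ contains no input. The bias for $s=1$ is $-\pi$, so $\int\pi^2d\mu\le\mathcal R$.

Let $\bar x_\mu(A)$ be the centroid of $A$ under $\mu$. For $s(x)=x_j$, the mean prediction at $x$ differs from the $j$-th coordinate of $\mathbb E\,\bar x_\mu(A(x))$ by at most $\pi(x)$. Hence, for every design in the statement,
$$\int\big|\mathbb E\,\bar x_\mu(A(x))-x\big|\,dx\le C\sqrt{\mathcal R}. \tag{10}$$

**Centred cells must be small.** Put $a=1/5$, and let $\mu_\theta$ be the design with parameters $(\xi,\theta)$. For a cell $A$, write
$$\chi_A(\xi)=\frac1{|A|}\int_Ae^{i\langle\xi,x\rangle}dx=re^{i\alpha},\qquad v=\alpha+\theta .$$
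Let $\bar x(A)$ be the Lebesgue centroid. Where $r>0$, differentiating $\chi_A$ in $\xi$ gives
$$\bar x_{\mu_\theta}(A)=\frac{\bar x(A)+a(\nabla r\,\sin v+r\nabla\alpha\,\cos v)}{1+ar\cos v}.$$
Also $\int_A\sin(\langle\xi,x\rangle+\theta)\,dx=|A|\,r\sin v$. Multiply these two expressions and average over $\theta\in[0,2\pi]$. The terms that are odd in $v$ vanish, and what remains is $|A|\,\nabla_\xi H(|\chi_A(\xi)|^2)$, where
$$H(0)=0,\qquad H'(w)=\frac a{4\pi}\int_0^{2\pi}\frac{\sin^2v}{1+a\sqrt w\cos v}\,dv\in\Big[\frac1{24},\frac1{16}\Big].$$
Where $r=0$, both the average and this gradient vanish.

Put $\Phi(\xi)=\mathbb E\sum_A|A|\,H(|\chi_A(\xi)|^2)$. Since the sine has mean zero in $\theta$,
$$\nabla\Phi(\xi)=\frac1{2\pi}\int_0^{2\pi}\!\!\int\sin(\langle\xi,x\rangle+\theta)\,\big(\mathbb E\,\bar x_{\mu_\theta}(A(x))-x\big)\,dx\,d\theta .$$
By (10), $|\nabla\Phi|\le C\sqrt{\mathcal R}$ everywhere. As $\Phi(0)=H(1)$ and $H'\ge1/24$, it follows that
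$$\mathbb E\sum_A|A|\,|\chi_A(\xi)|^2\ge1-C|\xi|\sqrt{\mathcal R}. \tag{11}$$

**Small cells force a large variance.** Take the uniform design, which corresponds to $\xi=0$. Let $W_1(x)$ be the weight of $Y_1$ in the forest, and put
$$k(x,y)=n\,\mathbb E[W_1(x)\mid X_1=y]=\mathbb E\Big[\mathbf 1_{y\in A(x)}\,\frac{1-(1-|A(x)|)^n}{|A(x)|}\Big].$$
The variance term and Jensen's inequality give
$$\mathcal R\ge\sigma^2n\int\mathbb E[W_1(x)^2]\,dx\ge\frac{\sigma^2}n\iint k^2 .$$
Since $\int\pi\le\sqrt{\mathcal R}\le1/4$, inequality (11) yields
$$\iint k(x,y)\,e^{i\langle\xi,x-y\rangle}dx\,dy\ge\mathbb E\sum_A|A|\,|\chi_A(\xi)|^2-\int\pi\ge\frac12$$
whenever $|\xi|\le c\,\mathcal R^{-1/2}$. Bessel's inequality over $\xi\in2\pi\mathbb Z^d$ then gives $\iint k^2\ge c\,\mathcal R^{-d/2}$. Thus $\mathcal R^{1+d/2}\ge c/n$, which proves the theorem.
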